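# The logarithmic price of inexact weights in the projected gradient method for vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact projected gradient method of Fukuda and Graña Drummond converges on convex vector optimization problems when each search direction is the projected gradient direction of some weighted sum of the objectives. We ask what an inexact choice of these weights costs. For $m$ convex objectives with bounded and Lipschitz gradients, we show that the error after $k$ iterations is $O(\log\min\{m,k\}/k)$. If the number of variables may grow with $m$, this order is attained for every positive tolerance, whereas the estimate for the exact method has no logarithm. For infinitely many convex objectives with bounded gradients on a Hilbert space, under the usual completeness assumption, a finite entropy integral guarantees weak convergence, and this condition is sharp. Finally, for solid cones in a Hilbert space whose dual cone has closed span, the method converges on all complete convex problems if and only if the dual cone has nonempty relative interior. In particular, pointedness plays no role in finite dimensions.

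**Keywords:** Inexact projected gradient method; Metric entropy; Quasi-Fejér convergence; Vector optimization; Worst-case complexity

## 1 Introduction

Let $Y$ be a real Banach space and $K\subsetneq Y$ a closed convex cone with nonempty interior, not necessarily pointed. We write $u\preceq v$ when $v-u\in K$, and $u\prec v$ when $v-u\in\operatorname{int}(K)$. Given a nonempty closed convex subset $C$ of a real Hilbert space $X$ and a continuously differentiable map $F\colon X\to Y$, consider the problem

$$\min\ F(x)\quad\text{s.t.}\quad x\in C. \tag{1}$$

Its *weakly efficient* solutions are the points $x^*\in C$ for which no $x\in C$ satisfies $F(x)\prec F(x^*)$. Throughout, $F$ is $K$-convex on $C$. The main example is the *multiobjective* problem, where $X=\mathbb R^n$ and $K=\mathbb R^m_+$. The infinite-dimensional framework, which is that of [3], also covers infinite families of objectives.

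The projected gradient method for (1) was introduced in [8] and further analyzed in [6]. Following the unconstrained scheme of [9], Fukuda and Graña Drummond [7] allowed a relative error $\sigma$ in the subproblem that defines the search direction. Their convergence theorems require each direction to be *s-compatible*, that is, to be the projected gradient direction of a weighted sum $\langle w^k,F\rangle$. The error thus lies in the weight $w^k$. Compatibility is also assumed in the extensions to quasiconvex objectives [1] and to variable orders [2].

The ordering cone enters the analysis of [7] in a peculiar way. For pointed cones, the weights are expanded in a basis contained in the dual cone. With $m$ objectives, this yields a quasi-Fejér estimate whose constant grows linearly in $m$. For nonpointed cones, additional conditions are imposed on the weights. No such dependence is needed for exact directions, for which $O(1/k)$ rates are known [5, 13], nor for unconstrained problems. This suggests a question which, to our knowledge, has not been considered: *does the inexact method really depend on the ordering cone and on the number of objectives, or does only the proof?*

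We show that the method does depend on them, but not through pointedness, and not linearly. Let $\hat x$ be a feasible point that dominates the iterates.

- For $m$ objectives with gradients bounded by $L$, the squared distance to $\hat x$ increases by $O(L^2\log\min\{m,k\})$ in $k$ iterations. For Lipschitz gradients, the same logarithm multiplies the $O(1/k)$ rate (Corollary 3.4). Both orders are attained for every $\sigma\in(0,1)$, with at most $2m$ variables (Theorem 6.1).
- For an arbitrary family of objectives with bounded gradients, let $N(\lambda)$ denote the covering numbers of the gradients. The iterates converge weakly if $\int_0^1\lambda\log N(\lambda)\,d\lambda<\infty$ (Theorem 4.1). For every profile with divergent integral, up to a factor of order $1/\lambda$ in $N$, there is a counterexample with $C$ compact (Theorem 6.3).
- If $Y$ is a Hilbert space and the dual cone has closed span, the method converges on all $K$-complete problems exactly when the dual cone has nonempty relative interior (Theorem 6.4). This always holds in $\mathbb R^m$, so the additional conditions of [7, Theorem 6.1] can be dropped.

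Section 2 recalls the method and its basic inequalities. Section 3 bounds the total violation of Fejér monotonicity, and Section 4 deduces convergence. In Section 5 we construct sequences that move away from a solution, and in Section 6 we use them to prove sharpness. Section 7 comments on the scope of the results.

## 2 Preliminaries

Let $K^*\subset Y^*$ be the dual cone of $K$. Fix a weak\*-compact set $G\subset K^*\setminus\{0\}$ such that
$$K=\{y\colon\langle w,y\rangle\ge0\text{ for all }w\in G\},$$
and let $W$ be its weak\*-closed convex hull. In the multiobjective case, $G$ is the canonical basis. Set $\varphi(y)\doteq\max_{w\in G}\langle w,y\rangle$, so that $y\prec0$ if and only if $\varphi(y)<0$. For $\beta>0$ and $x\in C$, define

$$h_x(v)\doteq\beta\varphi(JF(x)v)+\tfrac12\|v\|^2,\qquad \theta(x)\doteq\min_{v\in C-x}h_x(v)\le0 .$$

A direction $v\in C-x$ is *$\sigma$-approximate* if $h_x(v)\le(1-\sigma)\theta(x)$. It is *s-compatible*, with weight $w\in W$, if
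$$x+v=P_C\big(x-\beta JF(x)^*w\big).$$
The exact direction, which minimizes $h_x$ on $C-x$, has both properties by the minimax theorem; see [7, Proposition 4.1] for the finite-dimensional case.

**Algorithm 2.1** ([7, Algorithm 3.3 with Assumption 5.5]). *Fix $x^0\in C$, $\beta>0$, $\tau>1$, $\delta\in(0,1)$ and $\sigma\in[0,1)$. For $k=0,1,\dots$:*

1. *Choose a $\sigma$-approximate direction $v^k$ at $x^k$ that is s-compatible, with weight $w^k$.*
2. *Stop if $h_{x^k}(v^k)=0$.*
3. *Let $t_k$ be the largest $t\in\{1,\tau^{-1},\tau^{-2},\dots\}$ with $F(x^k+tv^k)\preceq F(x^k)+\delta tJF(x^k)v^k$, and set $x^{k+1}=x^k+t_kv^k$.*

We call a sequence produced in this way a *run*. A run stops only where $\theta$ vanishes, and by convexity such a point is weakly efficient.

In this section and the next, we fix a run, an index $k\ge1$ and a point $\hat x\in C$ with $F(\hat x)\preceq F(x^k)$. We write

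$$r^j\doteq F(x^j)-F(\hat x),\qquad a^j\doteq-JF(x^j)v^j,\qquad \mu_j\doteq\min_{w\in G}\langle w,r^j\rangle .$$

In the multiobjective case, $\mu_j=\min_i\big(F_i(x^j)-F_i(\hat x)\big)$. This is our measure of error.

**Lemma 2.2.** *For all $i,j<k$ and $w\in G$,*

$$\|v^j\|^2\le2\beta\langle w,a^j\rangle,\qquad \delta\sum_{l=i}^{k-1}t_la^l\preceq r^i, \tag{2}$$

$$\|x^{j+1}-\hat x\|^2\le\|x^j-\hat x\|^2+2\beta t_j\langle w^j,a^j-r^j\rangle-t_j\|v^j\|^2. \tag{3}$$

*Proof.* The first inequality follows from $h_{x^j}(v^j)\le0$. The second follows by adding the Armijo conditions and using $r^k\in K$. For (3) we argue as in [7, Lemma 5.3], but keep the term $r^j$. The variational inequality of the projection and the convexity of $\langle w^j,F\rangle$ give
$$\langle v^j,x^j-\hat x\rangle\le\beta\langle w^j,JF(x^j)(\hat x-x^j-v^j)\rangle-\|v^j\|^2\le\beta\langle w^j,a^j-r^j\rangle-\|v^j\|^2 .$$
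Now expand $\|x^j+t_jv^j-\hat x\|^2$ and use $t_j\le1$. □

Suppose for a moment that, for some $\rho>0$,

$$\min_{w\in G}\langle w,a^j\rangle\ge\rho\langle w^j,a^j\rangle\quad\text{for all }j. \tag{4}$$

This is essentially condition (ii) of [7, Theorem 6.1]. It holds with $\rho=1$ for exact directions and their saddle-point weights, with $\rho=1-\sigma$ under the test [7, (17)], and with $\rho=1/2$ when $C=X$. Since $\mu_j$ is nonincreasing, (2) and (3) then give

$$\|x^k-\hat x\|^2+2\beta\mu_k\sum_{j<k}t_j\le\|x^0-\hat x\|^2+\frac{2\beta\mu_0}{\delta\rho}, \tag{5}$$

whatever the cone. Algorithm 2.1 does not enforce (4), and we do not assume it.

## 3 The drift of the inexact method

We measure the failure of Fejér monotonicity by the following quantity.

**Definition 3.1.** *The* drift *of the first $k$ iterations with respect to $\hat x$ is*
$$D_k\doteq\sum_{j<k}\varepsilon_j,\qquad \varepsilon_j\doteq2\beta t_j\max\big\{0,\varphi(a^j-r^j/2)\big\}.$$

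By (3), we have $\|x^{j+1}-\hat x\|^2+\beta t_j\mu_j\le\|x^j-\hat x\|^2+\varepsilon_j$. Hence

$$\|x^k-\hat x\|^2+\beta\mu_k\sum_{j<k}t_j\le\|x^0-\hat x\|^2+D_k. \tag{6}$$

Our first estimate isolates what the basis argument of [7] uses.

**Proposition 3.2.** *If $K^*$ has nonempty interior relative to its span $K^*-K^*$, there is $\bar w\in K^*$, depending only on $G$, such that $D_k\le(2\beta/\delta)\langle\bar w,r^0\rangle$.*

*Proof.* As $G$ is bounded, a large multiple $\bar w$ of a relative interior point satisfies $\bar w-G\subset K^*$. Then $\varepsilon_j\le2\beta t_j\varphi(a^j)\le2\beta t_j\langle\bar w,a^j\rangle$, and (2) applies. □

For $K=\mathbb R^m_+$, this bound is a sum of $m$ terms. To improve it, observe that $\varepsilon_j>0$ only when some objective is decreasing at a rate comparable to all the decrease that remains to it. No objective can do so for long. Moreover, its remaining decrease must pay for all later steps. To make this quantitative, put

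$$L\doteq\sup_{x\in C,\,w\in G}\|JF(x)^*w\|,\qquad d(w,w')\doteq\sup_{x\in C}\|JF(x)^*(w-w')\|,$$

and let $N(\lambda)$ be the least number of sets of $d$-diameter at most $\lambda$ that cover $G$.

**Theorem 3.3.** *Assume that $L<\infty$. Then:*

*(i) $D_k\le22\,\delta^{-1}\beta^2L^2\log_2\big(4\min\{|G|,k\}\big)$, where $|G|\le\infty$ is the cardinality of $G$.*

*(ii) $D_k\le700\,\delta^{-1}\beta^2\int_0^L\lambda\log_2\big(4N(\lambda)\big)\,d\lambda$.*

*(iii) If $Y=\mathbb R^m$ and $r^0\preceq\Delta e$, where $e\in\operatorname{int}(K)$ and $\varphi(e)\le1$, then*
$$D_k\le50\,\delta^{-1}\beta^2L^2\log_2(4mB),\qquad B\doteq1+\log\big(1+\Delta/(\beta L^2)\big).$$

*Proof.* Consider only the indices $j<k$ with $\varepsilon_j>0$. For each of them, take $\omega^j\in G$ attaining $\varphi(a^j-r^j/2)$, and let $M_j\doteq\langle\omega^j,a^j\rangle$ and $g_j\doteq M_j/\|v^j\|\in(0,L]$. Then

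$$\varepsilon_j\le2\beta t_jM_j,\qquad\langle\omega^j,r^j\rangle<2M_j,\qquad M_j\le2\beta g_j^2, \tag{7}$$

where the last inequality comes from (2). For integers $i,l\ge0$, put $\alpha\doteq2^{-i}L$ and $M\doteq2^{1-l}\beta\alpha^2$, and define
$$I_{il}\doteq\{j\colon\alpha/2<g_j\le\alpha,\ M/2<M_j\le M\},\qquad S_{il}\doteq\sum_{j\in I_{il}}t_jM_j .$$
By (7), these classes partition our indices and $D_k\le2\beta\sum_{i,l}S_{il}$. We bound the sum over a nonempty class in two ways.

First, let $j_1$ be the least element of $I_{il}$. Applying (2) with the weight $\omega^{j_1}$ gives
$$\frac{\delta}{2\beta}\sum_{j\in I_{il}}t_j\|v^j\|^2\le\langle\omega^{j_1},r^{j_1}\rangle\le2M.$$
Since $\|v^j\|^2=M_j^2/g_j^2\ge M_jM/(2\alpha^2)$, we get

$$S_{il}\le8\beta\alpha^2/\delta. \tag{8}$$

Second, take $U\subset G$ of $d$-diameter at most $\alpha/4$, and let $j_1$ now be the least $j\in I_{il}$ with $\omega^j\in U$. Every such $j$ satisfies
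$$\langle\omega^{j_1},a^j\rangle\ge M_j-\alpha\|v^j\|/4\ge M_j/2 .$$
So, by (2) and (7), these indices contribute at most $4M/\delta$ to $S_{il}$. At most $N_i\doteq\min\{N(\alpha/4),k\}$ sets $U$ are needed to cover all the $\omega^j$. Together with (8), this yields
$$S_{il}\le(8\beta\alpha^2/\delta)\min\{1,2^{-l}N_i\}.$$
For $b\ge1$ we have $\sum_{l\ge0}\min\{1,2^{-l}b\}\le\log_2(4b)$. Therefore
$$D_k\le\frac{16\beta^2}{\delta}\sum_{i\ge0}4^{-i}L^2\log_2(4N_i).$$
Item (i) follows from $N_i\le\min\{|G|,k\}$. Item (ii) follows because $N$ is nonincreasing and $\int_{\alpha/8}^{\alpha/4}\lambda\,d\lambda=3\alpha^2/128$.

For (iii), we replace the second bound using the characteristic function of the cone, familiar from barrier theory [10]. For $r\in\operatorname{int}(K)$, let
$$\Phi(r)\doteq\log\int_{K^*}\exp(-\langle\omega,r\rangle)\,d\omega,$$
with Lebesgue measure on the span of $K^*$. If $m'\le m$ is the dimension of this span, then $\Phi(sr)=\Phi(r)-m'\log s$.

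Let $\omega\in K^*$ be random, with density proportional to $\exp(-\langle\omega,r\rangle)$, and take $w\in G$, $y\in K$ and $s\ge0$. The event $\omega\in sw+K^*$ has probability $\exp(-s\langle w,r\rangle)$, and on it $\langle\omega,y\rangle\ge s\langle w,y\rangle$. If $r-y\in\operatorname{int}(K)$, Jensen's inequality thus gives
$$\Phi(r-y)-\Phi(r)\ge\mathbb E\langle\omega,y\rangle\ge\langle w,y\rangle/\langle w,r\rangle .$$
Hence $\Phi(r^j+Me)$ is nondecreasing in $j$, and it increases by at least $\delta t_jM_j/(3M)$ at each step $j\in I_{il}$. Its total increase is at most $\Phi(Me)-\Phi((\Delta+M)e)\le m\log(1+\Delta/M)$.

With $s\doteq2^{i+l/2}$, we have $\log(1+\Delta/M)\le B-1+2\log s\le Bs$. Using (8) again,
$$S_{il}\le(8\beta\alpha^2/\delta)\min\{1,2^{i-l/2}mB\}.$$
Summing separately over even and odd $l$ gives
$$D_k\le\frac{32\beta^2L^2}{\delta}\sum_{i\ge0}4^{-i}\big(i+\log_2(4mB)\big),$$
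which implies (iii). □

**Corollary 3.4.** *In the multiobjective case, if all gradients have norm at most $L$ on $C$, then*
$$\|x^k-\hat x\|^2\le E_k\doteq\|x^0-\hat x\|^2+22\,\delta^{-1}\beta^2L^2\log_2\big(4\min\{m,k\}\big).$$
*If the gradients are also $\ell$-Lipschitz, then $\mu_k\le E_k/(\beta\bar tk)$, where $\bar t\doteq\min\{1,(1-\delta)/(\tau\beta\ell)\}$.*

*Proof.* By the descent lemma and (2), the Armijo condition holds for every $t\le\min\{1,(1-\delta)/(\beta\ell)\}$. Thus $t_j\ge\bar t$ in the Lipschitz case. Now use (6) and Theorem 3.3(i). □

## 4 Convergence analysis

For an infinite run, let
$$T\doteq\{x\in C\colon F(x)\preceq F(x^k)\text{ for all }k\}.$$
Problem (1) is *$K$-complete* if every strictly $K$-decreasing sequence in $F(C)$ has a lower bound in $F(C)$ [7, Assumption 5.4]. This property holds when $C$ is compact, and it implies $T\ne\emptyset$.

**Theorem 4.1.** *Consider an infinite run with $T\neq\emptyset$, and assume one of the following conditions:*

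*(a) $K^*$ has nonempty interior relative to $K^*-K^*$;*

*(b) $L<\infty$ and $\int_0^1\lambda\log N(\lambda)\,d\lambda<\infty$.*

*Then the run converges weakly to a weakly efficient solution.*

*Proof.* By Proposition 3.2 or Theorem 3.3(ii), $\sum_j\varepsilon_j<\infty$ for every $\hat x\in T$. Hence $\|x^k-\hat x\|$ converges. Each set $\{x\in C\colon F(x)\preceq F(x^k)\}$ is closed and convex and contains a tail of the run, so all weak cluster points lie in $T$. By Opial's argument [12], $x^k$ converges weakly to some $x^*\in T$.

Suppose that $F(\hat x)\prec F(x^*)$ for some $\hat x\in C$. Then $\hat x\in T$ and $\mu_k\ge\mu$ for some $\mu>0$, so (6) gives $\sum_kt_k<\infty$. Since $\sum_kt_k\|v^k\|^2<\infty$ by (2), the Cauchy–Schwarz inequality gives $\sum_kt_k\|v^k\|<\infty$. Thus $x^k\to x^*$ in norm. In particular, $\{JF(x^k)\}$ is bounded, and so is $\{v^k\}$, by (2).

By convexity, $\varphi(JF(x^k)(\hat x-x^k))\le-\mu$. Testing $h_{x^k}$ at a small fixed multiple of $\hat x-x^k$ shows that $\sup_k\theta(x^k)<0$, whence $\sup_k\varphi(JF(x^k)v^k)<0$. For $t=\tau t_k\to0$, continuity of $JF$ at $x^*$ gives
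$$F(x^k+tv^k)-F(x^k)-tJF(x^k)v^k=o(t).$$
So the trial step $\tau t_k$ passes the Armijo test for large $k$, contradicting the choice of $t_k$. □

Condition (a) is automatic in finite dimensions. Therefore [7, Theorem 5.6] holds for nonpointed cones with no further hypotheses.

## 5 A family of drifting runs

We now construct runs that use a new objective at each iteration. The directions are nearly optimal, but their small errors add up.

In this section $\beta=1$ and $\sigma\in(0,1)$. Put $t\doteq1/\tau$ and $\eta\doteq\sqrt{\sigma/7}$. Fix $e\in\operatorname{int}(K)$ and $w^\circ\in G$ with
$$\langle w^\circ,e\rangle=\min_{w\in G}\langle w,e\rangle=1,$$
and let $\Lambda\doteq1+\varphi(e)\ge2$. Choose an integer $\nu\ge4\Lambda\tau$ and then $c\in(0,1)$ such that

$$(1-c)^{-2\nu}\le1+\eta^2,\qquad(2\Lambda+4)c\le(1-t)^2\eta. \tag{9}$$

Let $I\doteq\{j\in\mathbb Z\colon0\le j<p\}$, where $1\le p\le\infty$. Sums below range within $I$. Suppose we are given $\Gamma\ge0$ and, for $j\in I$, elements $y^j\in K$, $w^j\in G$, $\gamma_j\in(0,1]$, $b_j>0$ and $d_j\in\mathbb R$ with the following properties.

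**(H1)** The map $z\mapsto\sum_jz_jy^j$ is bounded from $\ell^2(I)$ to $Y$. Moreover, $\langle w^j,y^j\rangle\ge\gamma_j$, and $\langle w,y^j\rangle\le\eta b_j$ for $w=w^\circ$ and for $w=w^k$ with $k\ne j$.

**(H2)** $(1-c)b_j\le b_{j+1}\le b_j$ whenever $j,j+1\in I$.

**(H3)** $Q_k\doteq(k+1)b_k^2+\sum_{j\ge k}b_j^2+|d_k|+\Gamma\le c\gamma_kb_k$ for all $k\in I$.

**(H4)** $\big|t\sum_{j<k}d_j\big|\le1$ for all $k$.

By (H3), $b_0\le c/2$ and $\sum_jb_j^2\le c^2$. By (H2) and (9),

$$b_j^2\le(1+\eta^2)b_i^2\quad\text{for }j\le i\le j+\nu. \tag{10}$$

Let $V^j\in L^2(0,1)$ be the indicator function of $[0,b_j^2]$, so that $\langle V^i,V^j\rangle=b_{\max\{i,j\}}^2$. Let $\mathcal V$ be the closed span of these functions. We work in $X\doteq\mathbb R\times\mathbb R\times\mathcal V\times\ell^2(I)$, with points $x=(s,u,\xi,z)$. Define

$$a^j\doteq\big(b_j^2-\eta b_j\langle w^\circ,y^j\rangle\big)e+\eta b_jy^j,\qquad Ax\doteq\Gamma se+\sum_j\frac{z_j}{\eta b_j}a^j,$$

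$$F(x)\doteq Ax+\frac{\|z^-\|^2}{(1-t)^2\eta^2}\,e,$$

where $z^-$ is the negative part of $z$. The operator $A$ is bounded, $F$ is $K$-convex, and $JF$ is Lipschitz. With $\mathbf 1_k$ the $k$-th unit vector of $\ell^2(I)$, set

$$x^0\doteq\big(1,0,0,(t\eta b_j)_j\big),\qquad v^k\doteq(0,d_k,V^k,-\eta b_k\mathbf 1_k),$$

$$x^{k+1}\doteq x^k+tv^k,\qquad q^k\doteq x^k+v^k .$$

Finally, let $C$ be the closed convex hull of $0$, $x^0$ and all the $q^j$. We call these points the *generators* of $C$.

**Lemma 5.1.** *For every $k\in I$, the passage from $x^k$ to $x^{k+1}$ is an iteration of Algorithm 2.1 with direction $v^k$, weight $w^k$ and steplength $t$. Moreover, $F(0)\preceq F(x^k)$.*

*Proof.* Since $x^{k+1}=(1-t)x^k+tq^k$, all iterates lie in $C$. The coordinate $z_j$ of $x^k$ is $0$ for $j<k$ and $t\eta b_j$ for $j\ge k$. Hence $JF(x^k)=A$, $Av^k=-a^k$, and
$$F(x^k)=Ax^k=\Gamma e+t\sum_{j\ge k}a^j\succeq0=F(0).$$
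From (H1) we obtain, for $w\in G$ and $j\ne k$,

$$\langle w^\circ,a^k\rangle=b_k^2,\quad\langle w,a^k\rangle\ge(1-\eta^2)b_k^2,\quad\langle w^k,a^k\rangle\ge\eta\gamma_kb_k,\quad\langle w^k,a^j\rangle\le\Lambda b_j^2. \tag{11}$$

*The steplength.* The step $t$ is accepted because $F(x^{k+1})=F(x^k)-ta^k$. The unit step is rejected because $\langle w^\circ,F(q^k)-F(x^k)\rangle=-b_k^2+b_k^2=0$.

*Compatibility.* Write $\rho_j\doteq\langle w^k,a^j\rangle$ and $H_1(q)\doteq\langle w^k,A(q-x^k)\rangle$, so that $H_1(q^k)=-\rho_k$. We claim that every other generator satisfies

$$H_1(q)\ge-t\rho_k-2\Lambda Q_k. \tag{12}$$

Clearly $H_1(x^0)\ge0$. For $j>k$ we have $H_1(q^j)=-t\sum_{i=k}^{j-1}\rho_i-\rho_j$, while $H_1(0)=-\Gamma\langle w^k,e\rangle-t\sum_{i\ge k}\rho_i$. In both cases (12) follows from (11). For $j<k$,
$$H_1(q^j)=t\sum_{i=j}^{k-1}\rho_i-\rho_j .$$
By (10) and (11), this is at least $-2\Lambda b_k^2$ if $k\le j+\nu$, and at least $(t\nu/2-2\Lambda)b_{j+\nu}^2\ge0$ otherwise. This proves (12).

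Next, every generator $q=(s,u,\xi,z)$ has $|u|\le2$, $0\le\xi\le\sum_jV^j$ pointwise, and $|z_k|\le\eta b_k$. Hence
$$|\langle v^k,q\rangle|\le2|d_k|+kb_k^2+\sum_{j\ge k}b_j^2+b_k^2\le2Q_k .$$
So, for every generator $q\ne q^k$,
$$\langle A^*w^k+v^k,q-q^k\rangle\ge(1-t)\rho_k-(2\Lambda+4)Q_k\ge0,$$
by (11), (H3) and (9). The left-hand side is therefore nonnegative for all $q\in C$, which means that $q^k=P_C(x^k-A^*w^k)$.

*The relative error.* We bound $\theta(x^k)$ from below using only the weight $w^\circ$. Let
$$\pi\doteq\Gamma+t\Big(kb_k^2+\sum_{j\ge k}b_j^2\Big)\le\eta b_k,\qquad g\doteq(-\pi,0,V^k,0),$$
and put $H_2(q)\doteq\langle A^*w^\circ+g,q-x^k\rangle$. The choice of $\pi$ gives $H_2(0)=0$. Also, $\langle A^*w^\circ+g,v^j\rangle$ equals $0$ for $j\ge k$ and $b_k^2-b_j^2$ for $j<k$. Thus $H_2(x^0)\ge0$, and $H_2(q^j)=0$ for $j\ge k$. For $j<k$,
$$H_2(q^j)=t\sum_{i=j}^{k-1}(b_i^2-b_k^2)-(b_j^2-b_k^2).$$
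If $k\le j+\nu$, this is at least $-\eta^2b_k^2$ by (10). Otherwise, it is at least
$$2(b_{j+\nu}^2-b_k^2)-(1+\eta^2)b_{j+\nu}^2+b_k^2\ge-\eta^2b_k^2 .$$
Consequently $H_2\ge-\eta^2b_k^2$ on $C$. For every $v\in C-x^k$, it follows that
$$h_{x^k}(v)\ge\langle w^\circ,Av\rangle+\tfrac12\|v\|^2\ge-\eta^2b_k^2-\langle g,v\rangle+\tfrac12\|v\|^2\ge-\tfrac12(1+3\eta^2)b_k^2 .$$
On the other hand, (11) and $\|v^k\|^2\le(1+2\eta^2)b_k^2$ give
$$h_{x^k}(v^k)\le-\tfrac12(1-4\eta^2)b_k^2<0.$$
Since $1-4\eta^2\ge(1-\sigma)(1+3\eta^2)$, the direction $v^k$ is $\sigma$-approximate. □

The third components of the iterates satisfy, for $k<l$,

$$\|\xi^l-\xi^k\|^2=t^2\sum_{j=k}^{l-1}\big(2(j-k)+1\big)b_j^2. \tag{13}$$

The logarithm appears when $b_j$ has order $1/j$. The next lemma shows that this is admissible. We call $\{\gamma_j\}\subset(0,1]$ *regular* if $\gamma_j$ is nonincreasing and $(j+1)\gamma_j$ is nondecreasing.

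**Lemma 5.2.** *Let $\{\gamma_j\}$ be regular and $j_0\doteq\lceil3/c\rceil$. Take either (A) $Z_j\doteq1$, or (B) $Z_j\doteq1+\sum_{i\le j}\gamma_i^2/(i+1)$, and set*
$$b_k\doteq\frac{c\,\gamma_{k+j_0}}{6(k+j_0+1)Z_{k+j_0}}.$$
*Then (H2) holds, and $(k+1)b_k^2+\sum_{j\ge k}b_j^2\le c\gamma_kb_k/2$.*

*Proof.* Put $n_k\doteq k+j_0+1$. From $k$ to $k+1$, each of $\gamma_{k+j_0}$, $1/n_k$ and $1/Z_{k+j_0}$ is multiplied by a number in $[1-1/j_0,1]$. This gives (H2). Since $n_jb_j$ is nonincreasing,
$$\sum_{j\ge k}b_j^2\le n_k^2b_k^2\sum_{i\ge n_k}i^{-2}\le2n_kb_k^2 .$$
It remains to note that $k+1\le n_k$ and $3n_kb_k\le c\gamma_k/2$. □

## 6 Sharpness of the convergence analysis

We begin with finitely many objectives. The following run starts near a solution, moves far away from it, and then returns slowly.

**Theorem 6.1.** *Fix $\sigma,\delta\in(0,1)$ and $\tau>1$. There are constants $c_1,\ell_1,k_1>0$, depending only on these parameters, with the following property. For all $\beta,L>0$, $m\ge3$ and $k\ge k_1$, there is a problem with $m$ convex objectives on a polytope $C\subset\mathbb R^n$, $n\le2m$, whose gradients are $(\ell_1/\beta)$-Lipschitz and bounded by $L$ on $C$. It has a run that stops, after more than $k$ iterations, at a weakly efficient point $\hat x$ such that $\|x^0-\hat x\|^2\le2\beta^2L^2$ and*

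$$\max_{j\le k}\|x^j-\hat x\|^2\ge\|x^0-\hat x\|^2+c_1\beta^2L^2\log\min\{m,k\},$$

$$\min_i\big(F_i(x^k)-F_i(\hat x)\big)\ge c_1\beta L^2\,\frac{\log\min\{m,k\}}{k}.$$

*Proof.* We may assume that $\beta=L=1$, since the general case follows on replacing $F$ by $\beta L^2F(\cdot/(\beta L))$ and $C$ by $\beta LC$. Let $p\doteq\min\{m-2,\lfloor\sqrt k\rfloor\}$. We use $p+2$ objectives, repeating one of them if $p+2<m$.

Apply Section 5 to $\mathbb R^{p+1}_+$, with canonical basis $w^\circ,w^0,\dots,w^{p-1}$ and $e=(1,\dots,1)$. Take $y^j=w^j/2$, $\gamma_j=1/2$ and $d_j=0$. Take $b_j=c/(12(j+j_0+1))$, as in Lemma 5.2(A). The point $x^p=(1,0,\xi^p,0)$ does not depend on $\Gamma$, and (13) gives
$$R^2\doteq\|x^p\|^2=1+t^2\sum_{j<p}(2j+1)b_j^2\le2+\log p .$$
Set $\Gamma\doteq R^2/(2k)$. Since $p\le\sqrt k$, we have $\Gamma\le cb_{p-1}/4$ if $k_1$ is large enough. Thus (H1)–(H4) hold.

We add one more objective. Let $\chi(0)=0$ and $\chi'(\zeta)=\min\{1,\max\{0,\zeta\}/(1-\delta)\}$, so that $\chi'(1)=1$ and $\chi(1)=(1+\delta)/2$. Define the convex function
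$$f(x)\doteq\frac{\langle x^p,x\rangle}{2k}+2t\sum_{j<p}b_j^2\,\chi\Big(\frac{z_j}{t\eta b_j}\Big).$$
All the gradients are Lipschitz, with constant
$$\ell_1\doteq2\eta^{-2}\max\{(1-t)^{-2},\,t^{-1}(1-\delta)^{-1}\}.$$
On $C$ we have $\|z^-\|\le(1-t)\eta b_0$. Hence, by (9), the original objectives have gradients of norm at most $\frac12+\Gamma+c/\eta+c/((1-t)\eta)\le1$ there. Likewise, $\|\nabla f\|\le\Gamma+2c/\eta\le1$.

*The first $p$ iterations remain valid.* For $j<p$, let $\kappa\doteq\langle x^p,v^j\rangle/(2k)$. Then $0\le\kappa\le Q_j\Gamma\le b_j^2$, and so
$$\langle\nabla f(x^j),v^j\rangle=\kappa-2b_j^2\le-b_j^2=\langle w^\circ,Av^j\rangle,$$
$$f(x^{j+1})-f(x^j)=t\big(\kappa-(1+\delta)b_j^2\big)\le\delta t(\kappa-2b_j^2).$$
Thus adding $f$ leaves $h_{x^j}(v^j)$ and the steplength unchanged. It can only increase $\theta(x^j)$, and it does not affect s-compatibility.

*The return.* At a point $x=sx^p$ with $0\le s\le1$, every objective has value $\Gamma s$, and $\nabla f(x)=x^p/(2k)$. If $s\ge1/(2k)$, the direction $v\doteq-\nabla f(x)$ is feasible. It is therefore s-compatible, with all the weight on $f$. Every objective has derivative $-\|v\|^2$ along $v$, so $h_x(v)=-\|v\|^2/2$. This is the minimum of $\langle\nabla f(x),\cdot\rangle+\|\cdot\|^2/2$, a lower bound for $h_x$. Hence $v$ is the exact direction. The unit step is accepted, because the objectives are affine on the segment.

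The run therefore continues with $x^{p+i}=(1-i/(2k))x^p$ for $0\le i\le2k$. Since $\langle x^p,q\rangle\ge0$ for every generator $q$, the point $\hat x\doteq0$ minimizes $f$ on $C$. It is weakly efficient, and the run stops there.

Finally, $\|x^0\|^2=1+t^2\eta^2\sum_{j<p}b_j^2\le2$. As $p+1\ge\sqrt{\min\{m,k\}}$, there is $c_2>0$, depending only on $\sigma$ and $\tau$, with
$$R^2-\|x^0\|^2=t^2\sum_{j<p}(2j+1-\eta^2)b_j^2\ge c_2\log\min\{m,k\}.$$
Moreover, $p\le k$, and every objective at $x^k$ is at least $\Gamma/2=R^2/(4k)$. Take $c_1\doteq c_2/4$. □

Thus both estimates of Corollary 3.4 have the right order. On the same class of problems, (5) and $\mu_0\le L\|x^0-\hat x\|$ give $\mu_k=O(\beta L^2/k)$ for the exact method, uniformly in $m$.

With infinitely many objectives, the drift can destroy convergence. From now on, $\sigma,\delta\in(0,1)$, $\tau>1$ and $\beta>0$ are arbitrary but fixed. Dividing $F$ by $\beta$ reduces the constructions to $\beta=1$.

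**Lemma 6.2.** *Let $\{\gamma_j\}$ be regular with $\sum_j\gamma_j^2/(j+1)=\infty$, and let $\{b_j\}$ be given by Lemma 5.2(B). If (H1) can be satisfied with $p=\infty$, then there is a problem with $C$ compact and $JF$ Lipschitz that has a run with no weak limit.*

*Proof.* The Abel–Dini theorem gives
$$\sum_j\frac{\gamma_j^2}{(j+1)Z_j}=\infty,\qquad\sum_j\frac{\gamma_j^2}{(j+1)Z_j^2}<\infty .$$
Hence $\sum_j\gamma_jb_j=\infty$ and $\sum_j(2j+1)b_j^2<\infty$.

Take $\Gamma=0$ and $d_j=\pm c\gamma_jb_j/2$, so that (H3) holds. Use the plus sign until $u^k=t\sum_{j<k}d_j$ exceeds $1/2$, then the minus sign until it falls below $-1/2$, and so on. Then (H4) holds, and the coordinate $u^k$ of the run of Lemma 5.1 has no limit.

By (13), $\{\xi^k\}$ is a Cauchy sequence. Also, $v^k\to0$, the last component of $x^k$ tends to zero, and the first two are bounded. So the generators form a relatively compact set, and their closed convex hull $C$ is compact. □

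We first apply this lemma to the entropy condition.

**Theorem 6.3.** *Let $\mathcal N\colon(0,1]\to[1,\infty)$ be nonincreasing, with $\int_0^1\lambda\log\mathcal N(\lambda)\,d\lambda=\infty$. There is a problem with countably many convex objectives, ordered componentwise, such that $C$ is compact, $JF$ is Lipschitz,*
$$N(\lambda)\le1+\mathcal N(\lambda)/\lambda\quad\text{for all }\lambda\in(0,1],$$
*and some run has no weak limit.*

*Proof.* Let $\alpha_j\doteq\sup\{\lambda\in(0,1]\colon\mathcal N(\lambda)\ge j+1\}$, which is positive because $\mathcal N$ is unbounded. Then
$$\sum_j\frac{\alpha_j^2}{j+1}=\int_0^12\lambda\sum_{j+1\le\mathcal N(\lambda)}\frac1{j+1}\,d\lambda\ge\int_0^12\lambda\log\mathcal N(\lambda)\,d\lambda=\infty .$$
The sequence $\gamma_k\doteq\max_{j\le k}\alpha_j(j+1)/(2(k+1))$ is regular, and $\gamma_k\ge\alpha_k/2$.

Let $Y$ be the space of continuous functions on the compact set $\mathbb N\cup\{\infty\}$, with the pointwise order, and let $G$ consist of the point evaluations. Take $e=1$. Let $w^\circ$ and $w^j$ be evaluation at $\infty$ and at $j$, and let $y^j$ be $\gamma_j$ times the indicator function of $\{j\}$. Then (H1) holds and Lemma 6.2 applies.

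In the resulting problem, $\langle w^k-w^\circ,F(x)\rangle=\gamma_kz_k$, so $d(w^k,w^\circ)=\gamma_k$. Hence $N(\lambda)\le1+|\{k\colon\gamma_k>\lambda/2\}|$. If $\gamma_k>\lambda/2$, some $j\le k$ satisfies $\alpha_j(j+1)>\lambda(k+1)$. Then $\alpha_j>\lambda$, so $j+1\le\mathcal N(\lambda)$ and $k+1<\mathcal N(\lambda)/\lambda$. □

For example, on $K$-complete problems with $L<\infty$, the bound $\log N(\lambda)=O\big(\lambda^{-2}(\log(2/\lambda))^{-a}\big)$ guarantees weak convergence if and only if $a>1$.

Our last result shows that the property of the dual cone used in [7] is necessary.

**Theorem 6.4.** *Let $Y$ be a Hilbert space, and assume that $Y_0\doteq K^*-K^*$ is closed. For any admissible $G$ and any $\sigma\in(0,1)$, the following are equivalent:*

*(i) $K^*$ has nonempty interior in $Y_0$.*

*(ii) On every $K$-convex, $K$-complete problem (1), every infinite run converges weakly to a weakly efficient solution.*

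*(iii) On every $K$-convex problem (1) with $C$ compact and $JF$ Lipschitz, every infinite run converges.*

*Proof.* Theorem 4.1 shows that (i) implies (ii), and compactness shows that (ii) implies (iii). Suppose that (i) fails. We verify the hypothesis of Lemma 6.2 for a constant sequence $\gamma_j=\gamma$.

If $y\in Y_0$ and $|\langle w,y\rangle|\le1$ for all $w\in G$, then $-e\preceq y\preceq e$. Hence $|\langle w,y\rangle|\le\langle w,e\rangle$ for every $w\in K^*$. By the uniform boundedness principle in $Y_0$, these vectors $y$ form a bounded set. So there is $\gamma\in(0,1]$ with

$$\varphi(y)\ge\gamma\|y\|\quad\text{for all }y\in K\cap Y_0. \tag{14}$$

Next, every $w\in K^*$ takes arbitrarily small values on the unit vectors of $K\cap Y_0$. Indeed, otherwise all elements of $Y_0$ near $w$ would be nonnegative on $K\cap Y_0$. The orthogonal projection onto $Y_0$ maps $K$ into $K\cap Y_0$, so these elements would belong to $K^*$, and (i) would hold. Given finitely many vectors of $Y_0$, write each as a difference of elements of $K^*$, and apply this observation to the sum of all those elements. We obtain a unit vector of $K\cap Y_0$ that is as nearly orthogonal to the given vectors as we wish.

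We can thus choose unit vectors $\bar y^j\in K\cap Y_0$ with $|\langle\bar y^i,\bar y^j\rangle|\le2^{-j}$ for $i<j$. The absolute row sums of their Gram matrix are at most $2$. Therefore $z\mapsto\sum_jz_j\bar y^j$ is bounded on $\ell^2$, and $\bar y^j\to0$ weakly. By (14), there are $\bar w^j\in G$ with $\langle\bar w^j,\bar y^j\rangle\ge\gamma$. Passing to a subsequence, we may assume that $\bar w^j$ converges weakly to some $w^\infty$.

Let $\{b_j\}$ be given by Lemma 5.2(B). Select inductively a further subsequence $(y^j,w^j)$ such that
$$\langle w,y^j\rangle<\eta b_j\quad\text{for }w\in\{w^\circ,w^\infty,w^0,\dots,w^{j-1}\},\qquad\langle w^j,y^i\rangle<\eta b_i\quad\text{for }i<j .$$
At each stage, every sufficiently late term qualifies. The first requirement follows from the weak convergence of $\bar y^j$ to zero, and the second from $\langle w^\infty,y^i\rangle<\eta b_i$. Thus (H1) holds, and Lemma 6.2 shows that (iii) fails. □

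For a pointed cone with $K^*-K^*=Y$, condition (i) is the classical requirement that $K$ have a bounded base [11]. It holds for the Lorentz cone $\{(s,y)\in\mathbb R\times\ell^2\colon s\ge\|y\|\}$. It fails for $\{(s,y)\colon s\ge\|y^-\|\}$, whose dual is $\{(s,y)\colon y\ge0,\ s\ge\|y\|\}$, although this cone is also closed, pointed and solid.

## 7 Final remarks

The logarithm requires an inexact weight, a constraint and backtracking together. If either of the first two is absent, (5) applies. If the gradients are $\ell$-Lipschitz and $\beta\ell\le1-\delta$, all steps are unit steps, and (3) with the descent lemma gives
$$\|x^{j+1}-\hat x\|^2\le\|x^j-\hat x\|^2-2\beta\mu_{j+1}.$$

The test [7, (17)] was proposed as a checkable sufficient condition for $\sigma$-approximation. Our results show that it has a quantitative benefit even for the Pareto cone: it removes a logarithmic factor that no fixed positive tolerance removes by itself.

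We have not determined the best dependence of the constants on $\sigma$, nor the worst case for a fixed number of variables. Theorem 6.4 also leaves open the characterization of the admissible cones in general Banach spaces.
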